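\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,microtype}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\setlist{nosep}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ball}{\mathbb B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cI}{\mathcal I}
\newcommand{\one}{\mathbf 1}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Disc}{\operatorname{Disc}_{R,\delta}}
\newcommand{\DErr}{\operatorname{Disc\text{-}Err}_{R,\delta}}
\newcommand{\PErr}{\operatorname{Poly\text{-}Approx}_{s,d}}
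\newcommand{\cost}{\operatorname{cost}}

\title{A Short Proof of Efficient Agnostic Density Learning\\ Under Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Afzali, Ashtiani and Sabato gave an efficient, agnostic, non-interactive locally private learner for univariate distributions that are close to piecewise polynomials. Their proof rests on an adaptation of the non-private learner of Acharya, Diakonikolas, Li and Schmidt. We give a short, self-contained proof of their theorem that does not invoke that learner. We measure fit by a penalized discrepancy, which a one-line recurrence computes and which reduces the choice of breakpoints to a single pigeonhole argument. The only outside tools are Hoeffding's inequality, the fast Fourier transform and the ellipsoid method. The bounds on samples, running time, degree and number of pieces are all preserved, and the agnostic factor drops from $10$ to $8$.
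\end{abstract}

\section{Introduction}

An \emph{agnostic} learner for a class $\cF$ of distributions receives samples from an arbitrary distribution $P$. It must approximate $P$ in total variation about as well as the best member of $\cF$ does \cite{Yat85,DL01}. On the real line, many natural classes are well approximated by piecewise polynomials, so one learner can serve all of them \cite{CDSS14,ADLS17}. Gaussian and log-concave mixtures are the standard examples.

Under \emph{local differential privacy} (LDP), the learner sees only a randomized report of each sample. Afzali, Ashtiani and Sabato \cite{AAS26} recently showed that the piecewise polynomial approach remains efficient in this model, even with a single round of reports. They turn the reports into a synthetic dataset and pass it to the learner of Acharya, Diakonikolas, Li and Schmidt \cite{ADLS17}.

Most of the difficulty lies in that last step. The learner of \cite{ADLS17} takes three sections and two appendices to construct and analyze. Its guarantee is also stated for i.i.d.\ samples, so one has to look inside the analysis to apply it to synthetic data; \cite[Appendix B]{AAS26} sketches this adaptation. It is natural to ask:
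\begin{quote}
Can the LDP learning theorem be proved from scratch in a few pages, with no loss in any parameter?
\end{quote}

\paragraph{Summary of our contribution}
We give such a proof. The server estimates quantiles, repeatedly merges the two adjacent intervals whose union is best fitted by one polynomial, and normalizes the result.

\paragraph{Paper organization}
Section~\ref{sec:setting} defines the problem, Section~\ref{sec:results} explains the simplification, and Section~\ref{sec:related} credits earlier work. Section~\ref{sec:prelim} lists the tools we use. Sections~\ref{sec:quantiles} and~\ref{sec:fit} describe the two steps of the learner, and Section~\ref{sec:main} combines them. The appendices contain the complete proofs.

\section{Agnostic learning from locally private reports}\label{sec:setting}

The definitions in this section are those of \cite{AAS26}. We identify a density with its measure and write $\|\cdot\|_1$ for the total variation norm.

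\begin{definition}[Non-interactive LDP]
In a non-interactive $\eps$-LDP algorithm, each of $n$ users applies a randomized map, fixed in advance, to their own data point, using independent randomness. Changing the data point may change the probability of any set of reports by a factor of at most $e^\eps$. A server computes the output from the $n$ reports.
\end{definition}

\begin{definition}[Discretization]\label{def:disc}
For $R,\delta>0$, let $D=\lceil 2R/\delta\rceil+2$. Put $c_0=-R-\delta$, $c_D=R+\delta$, and $c_j=-R+\min\{(j-1)\delta,2R\}$ for $0<j<D$. The \emph{bins} $(-\infty,c_1),[c_1,c_2),\dots,[c_{D-1},\infty)$ are numbered $0,\dots,D-1$. The distribution $\Disc(P)$ spreads the $P$-mass of bin $j$ uniformly over $[c_j,c_{j+1})$. For a class $\cF$, let
$\DErr(\cF)=\sup_{F\in\cF}\|\Disc(F)-F\|_1$.
\end{definition}

\begin{definition}[Piecewise polynomials]
A nonnegative integrable function on $\R$ belongs to $\cP_{s,d}$ if, after at most $s-1$ \emph{breakpoints} are removed, it is a polynomial of degree at most $d$ on each remaining open interval. Let
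$\PErr(\cF)=\sup_{F\in\cF}\inf_{p\in\cP_{s,d}}\|p-F\|_1$.
\end{definition}

\section{Main result and contributions}\label{sec:results}

We prove the main theorem of \cite{AAS26} with slightly better constants.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
If $\PErr(\cF)+\DErr(\cF)=O(\alpha)$, then an efficient non-interactive $\eps$-LDP algorithm learns any $P$ to error $8\inf_{F\in\cF}\|F-P\|_1+O(\alpha)$, with probability $0.9$, from $O\bigl(\frac{s^2(d+1)^2}{\eps^2\alpha^2}\log^3\frac R\delta\bigr)$ samples.
\end{theorem}

The earlier proof measures fit in the $\mathcal A_k$ norm, the largest total discrepancy over $k$ disjoint intervals. We allow any number of intervals, but charge each one a fee equal to the error bound on its estimated mass. We call the result the \emph{score}. The proof becomes shorter in three ways.

\begin{itemize}
\item \textbf{No case analysis of the pieces.} The fee cancels the estimation error, so a score never exceeds the true $L_1$ distance. Since the number of intervals is unrestricted, the score also controls pieces that contain breakpoints of the optimal approximation. All pieces are therefore bounded at once.
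\item \textbf{No $\mathcal A_k$ oracles.} A one-line recurrence computes the score. Fitting a polynomial is then one minimization of an explicit convex function over a ball. This replaces the projection, approximate separation and norm computation oracles of \cite[Sections 5--6]{ADLS17}.
\item \textbf{No need for near-linear time.} Estimating $M$ quantiles already uses $n\ge M^2$ reports. The time bound of \cite{AAS26} thus leaves room for a fitting step that is quadratic in $M$. We can merge one pair at a time and test nonnegativity on a mesh.
\end{itemize}

\smallskip
The learners for Gaussian and log-concave mixtures in \cite{AAS26} use the main theorem only through its statement, so they inherit the factor $8$. The lower bound in that paper is a separate result, which we do not revisit.

\section{Related work}\label{sec:related}

The closest work is \cite{AAS26}, and our private step contains no new mechanism. Its randomizer is the hierarchical Hadamard response of Cormode, Kulkarni and Srivastava \cite{CKS19}. Evaluating prefixes on demand, and locating quantiles by bisection and interpolation, follow \cite{AAS26}; we only shorten the analysis. The reduction from private density estimation to private CDF estimation appears, for central privacy, in \cite{DHS15}.

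The fitting step borrows several ideas. Chan, Diakonikolas, Servedio and Sun \cite{CDSS14} use cells of nearly equal mass, Chebyshev coefficients, and nonnegativity on a mesh followed by a small shift. From \cite{ADLS17} we take greedy merging, the comparison with pairs that contain no breakpoint, and the use of cutting planes in dimension $d+1$. Merging the single cheapest pair is an older rule for histograms, analyzed for the maximum error in \cite{BSS07}. Bounding an $L_1$ distance by counting sign changes is the minimum-distance argument of \cite{Yat85,DL01}. Our score is a discrete variant of the truncated variation studied by \L ochowski \cite{Loc11}, and a different penalized maximum over partitions guides the merges in SURF \cite{HJOR20}. Our contribution is to use one such score for fitting, merging and error analysis together.

The later non-private learners we know of do not directly supply the step needed here. SURF avoids convex optimization, but its piecewise guarantee is stated for $d\le8$ and i.i.d.\ samples. TURF \cite{HJOR22} improves the approximation factor by building on the merging routine of \cite{ADLS17}. Compton and Li \cite{CL26} adapt that routine to Hellinger distance.

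\section{Preliminaries}\label{sec:prelim}

For an interval $I$, write $f(I)=\int_I f$ and $\|f\|_I=\int_I|f|$. As in \cite{AAS26}, time is counted on a unit-cost RAM with exact real arithmetic. Elementary functions, bitwise operations, parity, and uniform or Bernoulli draws take constant time.

We use three textbook tools. Hoeffding's inequality says that the average of $n$ i.i.d.\ variables in $[-A,A]$ differs from its mean by more than $\tau$ with probability at most $2e^{-n\tau^2/(2A^2)}$. The fast Fourier transform (FFT) evaluates a cosine polynomial of degree less than $N$ at all multiples of $2\pi/N$ in time $O(N\log N)$, when $N$ is a power of two. The third tool is the following.

\begin{fact}[Ellipsoid method; see {\cite[Section 2.2]{Bub15}}]\label{fact:ellipsoid}
Let $\Phi:\R^k\to\R$ be convex, with $|\Phi|\le A$ on a given Euclidean ball $\Ball$, and let $0<\tau\le A$. A point $a\in\Ball$ with $\Phi(a)\le\min_{\Ball}\Phi+\tau$ can be found in $O(k^2\log(2A/\tau))$ steps. Each step uses $O(k^2)$ operations and at most one evaluation of $\Phi$ and a subgradient. (For $k=1$ the method is bisection.)
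\end{fact}

\section{Efficient locally private quantiles}\label{sec:quantiles}

The only information we extract from the reports is a list of approximate quantiles.

\begin{definition}[Grid]
Points $z_0<\dots<z_M$ form a \emph{grid} for a probability density $g$ if $g$ vanishes outside $[z_0,z_M]$ and
\begin{equation}\label{eq:grid}
\Bigl|g\bigl([z_i,z_j)\bigr)-\frac{j-i}{M}\Bigr|\le\frac1M\qquad\text{for all }i<j.
\end{equation}
\end{definition}

Let $L=\lceil\log_2D\rceil$. For $L$-bit integers $u$ and $x$, write $x^{(\ell)}=\lfloor x/2^\ell\rfloor$ and $\chi_u(x)=(-1)^{\langle u,x\rangle}$, where $\langle u,x\rangle$ is the inner product of the binary expansions.

\begin{algorithm}[H]
\caption{Private quantiles}\label{alg:quantiles}
\begin{algorithmic}[1]
\State A user in bin $x$ independently draws $\ell\in\{0,\dots,L-1\}$ and $u\in\{0,\dots,2^L-1\}$ uniformly, and a sign $\xi\in\{\pm1\}$ with mean $\eps/3$. The report is $(\ell,u,y)$, where $y=\xi\chi_u(x^{(\ell)})$.
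\State Put $\widehat G_0=0$ and $\widehat G_D=1$. For $0<j<D$, the server computes $\widehat G_j$ only when it is needed, as the average over all reports of
\[
W_j=\begin{cases}(3L/\eps)\,y\,\chi_u(j^{(\ell)}-1)&\text{if $j^{(\ell)}$ is odd},\\ 0&\text{otherwise.}\end{cases}
\]
\For{$i=1,\dots,M-1$}
\State Bisect $\{0,\dots,D\}$, keeping $\widehat G<i/M$ at the left end and $\widehat G\ge i/M$ at the right end, until the ends are consecutive indices $j-1$ and $j$.
\State Write $i/M=(1-\lambda)\widehat G_{j-1}+\lambda\widehat G_j$ with $\lambda\in(0,1]$, and set $z_i=(1-\lambda)c_{j-1}+\lambda c_j$.
\EndFor
\State \Return $z_0,\dots,z_M$, where $z_0=c_0$ and $z_M=c_D$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Private grid]\label{lem:grid}
Let $\eps,\beta\in(0,1)$. Algorithm~\ref{alg:quantiles} is non-interactive $\eps$-LDP and takes total time $O(nML)$. Given $n\ge162M^2L^2\eps^{-2}\ln(2D/\beta)$ i.i.d.\ samples from $P$, it returns a grid for $\Disc(P)$ with probability at least $1-\beta$.
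\end{lemma}

The point is that $W_j$ is a bounded unbiased estimate of $\one\{x<j\}$, so one application of Hoeffding's inequality covers both sampling and privacy noise. The proof is in Appendix~\ref{app:quantiles}.

\section{Fitting a piecewise polynomial to quantiles}\label{sec:fit}

This section is deterministic. Given integers $s\ge1$ and $d\ge0$, and $\alpha\in(0,1)$, set
\begin{equation}\label{eq:params}
k=d+1,\qquad K=\lceil85s/\alpha\rceil,\qquad M=kK.
\end{equation}
Fix points $z_0<\dots<z_M$. The intervals $[z_{i-1},z_i)$ are \emph{cells}. A \emph{block} is an interval $B=[z_i,z_j)$ with $i<j$, and its \emph{weight} is $w(B)=(j-i)/M$. Throughout, $g$ denotes any density for which these points form a grid. It appears only in the accuracy guarantees, and the algorithms never use it.

\subsection{The score}

\begin{definition}[Score]
The score of an integrable function $f$ on a block $I$ is
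\[
S_I(f)=\max_\Pi\sum_{B\in\Pi}\Bigl(|f(B)-w(B)|-\frac1M\Bigr),
\]
where $\Pi$ ranges over all partitions of $I$ into blocks.
\end{definition}

By \eqref{eq:grid}, the term for $B$ is at most $|f(B)-g(B)|$. Hence
\begin{equation}\label{eq:score}
S_I(f)\le\|f-g\|_I.
\end{equation}
The first lemma is a partial converse: a piecewise polynomial with small score is close to every good piecewise polynomial approximation of $g$. The second says that the score can be minimized.

\begin{lemma}[Small score implies small distance]\label{lem:distance}
Let $\cI$ be a partition of $[z_0,z_M)$ into $r$ blocks. Let $q$ be a positive polynomial of degree at most $d$ on each block of $\cI$, and zero elsewhere. Put $S=\sum_{I\in\cI}S_I(q)$. Then every $p\in\cP_{s,d}$ satisfies
\[
\Bigl\|\frac{q}{q(\R)}-p\Bigr\|_1\le2S+\|g-p\|_1+\frac{7(r+s)}K.
\]
\end{lemma}

\begin{lemma}[Fitting one block]\label{lem:block}
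Given a block $I$, one can compute in time $O(Mk^3\log^2M)$ a polynomial $q_I$ of degree at most $d$ that is positive on $I$, together with $\cost(I):=S_I(q_I)$, such that
\[
\cost(I)\le\|p-g\|_I+\frac1K
\]
for every polynomial $p$ of degree at most $d$ that is nonnegative on $I$.
\end{lemma}

\subsection{Merging the cheapest pair}

\begin{algorithm}[H]
\caption{A density from quantiles}\label{alg:merge}
\begin{algorithmic}[1]
\State Let $\cI$ be the partition of $[z_0,z_M)$ into $K$ blocks of $k$ cells each.
\While{$|\cI|>6s$}
\State Merge the two adjacent blocks of $\cI$ whose union has the least cost.
\EndWhile
\State \Return $\widehat P=q/q(\R)$, where $q=q_I$ on each $I\in\cI$ and $q=0$ elsewhere.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Learning from a grid]\label{thm:fit}
For any $z_0<\dots<z_M$, Algorithm~\ref{alg:merge} returns a probability density $\widehat P\in\cP_{6s+2,d}$ in time $O(M^2k^2\log^2M)$. If the points form a grid for $g$, then
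\[
\|\widehat P-p\|_1\le7\|g-p\|_1+\alpha\qquad\text{for every }p\in\cP_{s,d}.
\]
\end{theorem}

At every step, at least $2s$ disjoint candidate pairs avoid the breakpoints of $p$. One of them carries at most a $1/(2s)$ share of $\|g-p\|_1$, so the algorithm never creates an expensive block. Appendix~\ref{app:fit} proves both lemmas and the theorem.

\section{The efficient LDP agnostic learner}\label{sec:main}

Running the two algorithms in turn gives the main result, proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $\eps,\alpha,\beta\in(0,1)$, $R>0$ and $0<\delta\le R/2$, and let $s\ge1$ and $d\ge0$ be integers. Let $\cF$ be a class of distributions on $\R$. There is a non-interactive $\eps$-LDP algorithm that takes
\[
n=\Theta\Bigl(\frac{s^2(d+1)^2}{\eps^2\alpha^2}\log^2\frac R\delta\,\log\frac R{\beta\delta}\Bigr)
\]
i.i.d.\ samples from an arbitrary distribution $P$ on $\R$ and returns a probability density $\widehat P\in\cP_{8s,d}$. With probability at least $1-\beta$,
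\[
\|\widehat P-P\|_1\le8\,\OPT+\alpha+7\DErr(\cF)+8\PErr(\cF),
\]
where $\OPT=\inf_{F\in\cF}\|F-P\|_1$. The users and the server together take time
\[
\widetilde O\Bigl(\frac{s(d+1)}\alpha\Bigl(n\log\frac R\delta+(d+1)^4\Bigr)\Bigr),
\]
where $\widetilde O$ hides only factors logarithmic in $s$, $d+1$ and $1/\alpha$.
\end{theorem}

The statement in \cite[Section 7]{AAS26} has coefficients $10,8,9,8$ in place of $8,1,7,8$, and $Cs$ pieces for a universal constant $C$. Its running time has $(d+1)^{\omega+2}$ in place of $(d+1)^4$, where $\omega\ge2$ is the matrix multiplication exponent. Theorem~\ref{thm:main} therefore implies it in full.

\appendix

\section{Omitted proof from Section~\ref{sec:quantiles}}\label{app:quantiles}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
The law of $(\ell,u)$ does not depend on the data. Given $(\ell,u)$, each value of $y$ has probability $(3\pm\eps)/6$. Privacy follows from $\frac{3+\eps}{3-\eps}\le1+\eps\le e^\eps$. Each user takes constant time, and the server computes at most $ML$ averages in time $O(n)$ each.

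Let $G$ be the CDF of $\Disc(P)$. It is linear between consecutive points $c_j$, and $G(c_j)=\Pr[x<j]$, where $x$ is the bin of a sample. We have $x<j$ exactly when, at the highest bit where they differ, $j$ has a one. So for $0<j<D$,
\[
\one\{x<j\}=\sum_{0\le\ell<L:\ j^{(\ell)}\text{ odd}}\one\{x^{(\ell)}=j^{(\ell)}-1\}.
\]
Averaging over the bits of $u$ gives $\E_u[\chi_u(v)\chi_u(v')]=\one\{v=v'\}$. Together these identities yield $\E W_j=G(c_j)$. Since $|W_j|\le3L/\eps$, Hoeffding's inequality and a union bound show that
\[
|\widehat G_j-G(c_j)|\le\frac1{3M}\qquad\text{for all }0\le j\le D,
\]
except with probability at most $2D\exp\bigl(-n\eps^2/(162M^2L^2)\bigr)\le\beta$.

Assume this event. For $0<i<M$, the difference $G(z_i)-i/M$ is a convex combination of two errors $G(c_j)-\widehat G_j$, and for $i\in\{0,M\}$ it is zero. Thus $|G(z_i)-i/M|\le1/(3M)$ for every $i$. This forces $z_0<\dots<z_M$ and implies \eqref{eq:grid}.
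\end{proof}

\section{Omitted proofs from Section~\ref{sec:fit}}\label{app:fit}

\begin{proof}[Proof of Lemma~\ref{lem:distance}]
By the definition of the score, every partition $\Pi$ into blocks that refines $\cI$ satisfies
\begin{equation}\label{eq:refine}
\sum_{B\in\Pi}|q(B)-w(B)|\le S+\frac{|\Pi|}M.
\end{equation}
Taking $\Pi=\cI$ shows that normalization moves $q$ by $\|q/q(\R)-q\|_1=|q(\R)-1|\le S+r/M$.

Next, cut the blocks of $\cI$ at the breakpoints of $p$, and then at the sign changes of $q-p$. This gives at most $t=(r+s)k$ intervals, on each of which $q-p$ has constant sign almost everywhere. Call a cell \emph{split} if its interior contains a cut; there are at most $t$ split cells. The unsplit cells inside any one of the intervals are consecutive, so we group them into one block. Let $\Pi$ consist of these at most $t$ blocks and the split cells. It refines $\cI$.

On a block $B$ of unsplit cells, the constant sign and \eqref{eq:grid} give
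\[
\|q-p\|_B=|q(B)-p(B)|\le|q(B)-w(B)|+\frac1M+\|g-p\|_B.
\]
On a split cell $B$ we have $q\ge0$, $w(B)=1/M$ and $g(B)\le2/M$, so
\[
\|q-p\|_B\le q(B)+g(B)+\|g-p\|_B\le|q(B)-w(B)|+\frac3M+\|g-p\|_B.
\]
Outside $[z_0,z_M]$ we have $|q-p|=|g-p|$. Summing, and using \eqref{eq:refine} with $|\Pi|\le2t$, we obtain $\|q-p\|_1\le S+\|g-p\|_1+6t/M$. Now add the normalization error and use $r/M\le t/M=(r+s)/K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
An affine change of variable, with functions rescaled to preserve integrals, lets us assume that $I=[-1,1)$. It suffices to compete with polynomials $p$ for which $p(I)\le2$. Indeed, if $p(I)>2$ then $\|p-g\|_I>1\ge\|g\|_I$, so the zero polynomial is a better competitor.

\emph{Coordinates.} For $a\in\R^k$ let $f_a=\sum_{j=0}^da_jU_j$, where $U_j$ is the degree-$j$ Chebyshev polynomial of the second kind:
\begin{equation}\label{eq:cheb}
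U_j(\cos\theta)=\frac{\sin((j+1)\theta)}{\sin\theta}=\sum_{i=0}^j\cos((j-2i)\theta).
\end{equation}
Write a competitor as $p=f_{a^*}$. Orthogonality of the sines gives
\[
|a^*_j|=\frac2\pi\Bigl|\int_0^\pi p(\cos\theta)\sin\theta\,\sin((j+1)\theta)\,d\theta\Bigr|\le\frac2\pi\,p(I)\le2.
\]
So $a^*$ lies in the ball $\Ball=\{a:\|a\|_2\le2\sqrt k\}$. For any $a\in\Ball$ we have $\sum_j|a_j|\le2k$. By \eqref{eq:cheb}, the periodic function $h_a(\theta)=f_a(\cos\theta)$ then satisfies $|h_a|\le2k^2$ and $|h_a''|\le2k^4$.

\emph{Positivity.} Let $N$ be the least power of two with $N\ge8kM=8k^2K$, and put
\[
\nu(a)=\max\Bigl\{0,\ \max_{0\le i<N}\bigl(-h_a(2\pi i/N)\bigr)\Bigr\}.
\]
At a global minimum of $h_a$ the derivative vanishes, and some multiple of $2\pi/N$ lies within distance $\pi/N$. For $a\in\Ball$, Taylor's theorem therefore gives
\begin{equation}\label{eq:positive}
\min_{[-1,1]}f_a\ge-\nu(a)-k^4(\pi/N)^2>-\nu(a)-\frac1{4K}.
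\end{equation}

\emph{The fit.} The function $\Phi(a)=S_I(f_a)+2\nu(a)$ is a maximum of affine functions, so it is convex. Since $-1/M\le S_I(f)\le\|f\|_I+1$, we have $|\Phi|\le9k^2$ on $\Ball$. By Fact~\ref{fact:ellipsoid}, $O(k^2\log M)$ steps find $a\in\Ball$ with $\Phi(a)\le\min_\Ball\Phi+1/(2K)$. Output
\[
q_I=f_a+\nu(a)+\frac1{4K},
\]
which is positive on $I$ by \eqref{eq:positive}. Adding a constant $c\ge0$ raises the score by at most $2c$, and $\nu(a^*)=0$. Hence, by \eqref{eq:score},
\[
S_I(q_I)\le\Phi(a)+\frac1{2K}\le\Phi(a^*)+\frac1K=S_I(p)+\frac1K\le\|p-g\|_I+\frac1K.
\]

\emph{Running time.} It remains to evaluate $\Phi$ and a subgradient in time $O(Mk\log M)$. Suppose $I$ has $m$ cells. Let $Y_j=f_a(B_j)-j/M$, where $B_j$ is the union of the first $j$ of them. An antiderivative of $U_{i-1}(x)$ is $\cos(i\arccos x)/i$, so all the $Y_j$ can be written down, as affine functions of $a$, in time $O(Mk)$. Splitting off the last block of a partition shows that $S_I(f_a)=V_m$, where
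\[
V_0=0,\qquad V_j=\max_{0\le i<j}\bigl(V_i+|Y_j-Y_i|\bigr)-\frac1M.
\]
By keeping the running maxima of $V_i+Y_i$ and $V_i-Y_i$, we find $V_m$ and an optimal partition in time $O(m)$. The same recurrence computes $\cost(I)$.

For $\nu(a)$, expand $h_a$ by \eqref{eq:cheb} in time $O(k^2)$, and apply one FFT in time $O(N\log N)=O(Mk\log M)$. The optimal partition, the signs of its terms, and the maximizing term of $\nu$ specify an affine function that attains the maximum $\Phi(a)$. Its gradient is a subgradient of $\Phi$, and takes time $O(Mk)$ to compute.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fit}]
The output is positive on $6s$ blocks and zero on two rays, so it is a density in $\cP_{6s+2,d}$. We fit the $K$ initial blocks and their $K-1$ adjacent unions, and store the results. Each merge creates at most two new adjacent unions. This makes at most $4K$ calls to Lemma~\ref{lem:block}, and finding the cheapest pairs takes time $O(K^2)$ overall. The total is $O(KMk^3\log^2M)=O(M^2k^2\log^2M)$.

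Fix $p\in\cP_{s,d}$ and let $\Delta=\|g-p\|_1$. For an initial block $I$, Lemma~\ref{lem:block} with the zero polynomial and \eqref{eq:grid} give $\cost(I)\le g(I)+1/K\le3/K$.

Before any merge, the first $6s$ blocks form $3s$ disjoint adjacent pairs. At least $2s$ of their unions have no breakpoint of $p$ in the interior, and one such union $I$ has $\|p-g\|_I\le\Delta/(2s)$. By Lemma~\ref{lem:block}, its cost is at most $\Delta/(2s)+1/K$. The union chosen by the algorithm costs no more.

So each of the $6s$ final blocks costs at most $\Delta/(2s)+3/K$, and their total cost is $S\le3\Delta+18s/K$. Lemma~\ref{lem:distance} with $r=6s$ now gives
\[
\|\widehat P-p\|_1\le2S+\Delta+\frac{49s}K\le7\Delta+\frac{85s}K\le7\Delta+\alpha.\qedhere
\]
\end{proof}

\section{Proof of the main theorem from Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $M=\Theta(s(d+1)/\alpha)$ as in \eqref{eq:params}, and $n=\lceil162M^2L^2\eps^{-2}\ln(2D/\beta)\rceil$. Since $R/\delta\ge2$, we have $2R/\delta\le D\le4R/\delta$, so $n$ has the stated order. Run Algorithm~\ref{alg:quantiles} and pass its points to Algorithm~\ref{alg:merge}. If the points are not strictly increasing, return the uniform density on $[c_0,c_D]$ instead. Either way the output lies in $\cP_{8s,d}$. It is computed from the reports alone, so the learner is non-interactive $\eps$-LDP.

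The running time is $O(nML+M^2k^2\log^2M)$. Because $Mk^2\le M^2+k^4\le n+k^4$, this is $O\bigl(M(nL+k^4)\log^2M\bigr)$, as claimed.

By Lemma~\ref{lem:grid}, with probability at least $1-\beta$ the points form a grid for $g=\Disc(P)$. Assume so, and let $F\in\cF$ and $p\in\cP_{s,d}$. Summing over the bins $J$ gives $\|g-\Disc(F)\|_1=\sum_J|P(J)-F(J)|\le\|P-F\|_1$. Therefore
\[
\|g-p\|_1\le\|P-F\|_1+\DErr(\cF)+\|F-p\|_1.
\]
By Theorem~\ref{thm:fit} and the triangle inequality,
\begin{align*}
\|\widehat P-P\|_1&\le7\|g-p\|_1+\alpha+\|p-F\|_1+\|F-P\|_1\\
&\le8\|F-P\|_1+\alpha+7\DErr(\cF)+8\|F-p\|_1.
\end{align*}
Taking the infimum over $p$, and then over $F$, completes the proof.
\end{proof}

\end{document}
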